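\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[thm]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Hazard rate estimation with associated kernels under delayed entry: exact rates for a finite set of bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well the best possible associated kernel can estimate a hazard rate up to the origin, when the bandwidth is picked from the data among $M$ candidates. The hazard rate is bounded, bounded away from zero at the origin, and has H\"older regularity $1<\beta\le2$. A proportion of order $t^\alpha$ of the $m$ individuals has entered the study by time $t$. We prove matching upper and lower bounds for the mean square error at the origin, and for the $L^p$ risk on $[0,1]$ when $p\ge1$ and $p>2/(1+\alpha)$. For $\alpha=1$ and $\beta=2$, the best MISE has order $m^{-3/4}/M+m^{-4/5}$. Thus a number of bandwidths of order $m^{1/20}$ is necessary and sufficient to reach the minimax rate. In the same case, the Gamma kernel cannot beat $m^{-2/3}$, however its bandwidth is selected in $(0,(\log m)^{-3/2}]$. Without delayed entry, for $\beta=2$ and $p>2$, some associated kernel is rate optimal with a deterministic bandwidth if and only if $p\le5$.
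\end{abstract}

\section{Introduction}

In many survival studies, individuals come under observation only some time after the origin of the time scale. This happens with left-truncated data \cite{Woodroofe}, and for any transition out of an initially empty state of a multi-state model. An example is the two-phase model of aging \cite{TR}, when mortality in the second phase is studied as a function of chronological age. The number of individuals at risk then starts from zero, and typically grows linearly.

The usual nonparametric estimator of a hazard rate $k$ smooths the Nelson--Aalen estimator $\hat H$ \cite{ABGK,RH,UW}:
\begin{equation}\label{eq:est}
\hat k_b(t)=\int\kappa_{t,b}(y)\dd\hat H(y).
\end{equation}
With an associated kernel, $\kappa_{t,b}$ is a probability density on $\R_+$ whose shape may vary with $t$, such as Chen's Gamma kernel \cite{Chen}. The aim is to remove the boundary bias while keeping nonnegative weights. Breuil and Kaaka\"i \cite{BK} develop a general theory of these estimators for $m$ individuals followed from time $0$. They obtain the minimax rate for the mean integrated square error (MISE), which is $m^{-4/5}$ for twice differentiable hazard rates. They also prove oracle inequalities for a bandwidth selected, locally or globally, from a finite set. They conclude by suggesting that their results should extend to the multiplicative intensity model, of which delayed entry is a basic instance.

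The limitations known to us concern particular kernels, in density estimation, with deterministic bandwidths. It is classical that nonnegative weights leave a first-order bias at the endpoint itself; see \cite{Zhang} for the Gamma kernel. Bertin and Klutchnikoff \cite{BeK} show that the Beta kernel is not minimax for $L^p$ losses with $p\ge4$. Ouimet \cite{Ouimet} proves the same for the unmodified Gamma kernel. These results do not tell whether another kernel, or a data-driven bandwidth, would do better. They also leave the MISE untouched for regularities up to two.

In this paper, we optimize over all associated kernels, all sets of at most $M$ bandwidths and all selection rules. Suppose that a proportion of order $t^\alpha$ of the individuals has entered by time $t$, that $p\ge1$, and that $p>2/(1+\alpha)$. On the H\"older class of regularity $1<\beta\le2$ defined in Section \ref{sec:set}, we show that the best worst-case value of $\E\int_0^1|\hat k_{\hat b}-k|^p$ has order
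\begin{equation}\label{eq:intro}
m^{-\frac{p+1}{3+\alpha}}\,M^{-\left(p-\frac2{1+\alpha}\right)}+(\text{minimax rate over all estimators}).
\end{equation}
The first term is the cost of nonnegative weights. For $\alpha=1$ and $p=\beta=2$ it dominates, by a power of $m$, whenever $M$ is logarithmic in $m$. Hence the MISE optimality of \cite{BK} does not extend to this model, on an interval containing the origin, for any kernel used with a deterministic bandwidth or a geometric grid. Formula \eqref{eq:intro} also applies to the model of \cite{BK}, which has $\alpha=0$, when $p>2$.

The second term in \eqref{eq:intro} is the analogue of known rates for regression with a vanishing design density \cite{APS,Gaiffas}, and we claim no novelty for it. The first term cannot come from a usual testing argument, since it already appears on a two-parameter family of hazard rates. We construct a chain of hazard rates which increase near the origin, but whose event times resemble a decreasing chain of Poisson processes. An estimator with nonnegative weights can be accurate for only one member of the chain. The sharp power of $M$ is obtained by giving the chain the structure of a Cantor set.

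Section \ref{sec:set} describes the model. Section \ref{sec:res} states the rates and proves the lower bounds. Section \ref{sec:up} constructs a kernel and a selection rule which attain them. Section \ref{sec:gamma} treats the Gamma kernel, with no restriction on the number of bandwidths.

\section{Settings}\label{sec:set}

\subsection{Hazard rate estimation with delayed entry}

We observe i.i.d.\ pairs $(e_i,\tau_i)_{1\le i\le m}$ of entry times $e_i\ge0$ and event times $\tau_i\in(e_i,+\infty]$, with
\[
\P(\tau_i>t\mid e_i)=\exp\Big(-\int_{e_i}^tk\Big),\qquad t\ge e_i.
\]
The law of the entry times is fixed. We assume throughout that, for some $\alpha\ge0$ and $A\ge1$,
\begin{equation}\label{eq:entry}
A^{-1}t^\alpha\le\P(e_1<t)\le At^\alpha,\qquad0<t\le1.
\end{equation}
The model of \cite{BK} is $e_i=0$, for which $\alpha=0$. An entry density which is continuous and positive at $0$ gives $\alpha=1$. Set
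\[
n(t)=\#\{i:e_i<t\},\qquad N(t)=\#\{i:\tau_i\le t\},\qquad Y(t)=n(t)-N(t-).
\]
Let $\F_t$ be generated by all the entry times and by $(N(s))_{s\le t}$. Then $N$ has $(\F_t)$-intensity $kY$, and $\hat H(t)=\sum_{\tau_i\le t}1/Y(\tau_i)$; see \cite{ABGK}.

\begin{definition}
Fix $1<\beta\le2$ and $L\ge4$. The class $\Hc$ consists of the differentiable functions $k:\R_+\to[0,L]$ such that $k(0)\ge1/L$ and $|k'(x)-k'(y)|\le L|x-y|^{\beta-1}$ for all $x,y\ge0$.
\end{definition}

These conditions imply $|k'|\le2L$.

\paragraph{Notation} We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha,A,\beta,L$ and on the exponent of the loss or moment considered. The same holds for the constants in $\asymp$ and for the meaning of ``$m$ large''. We put
\[
\zeta=\frac2{1+\alpha},\qquad\sigma(t)=(mt^{1+\alpha})^{-1/2},\qquad h(t)=(mt^\alpha)^{-\frac1{2\beta+1}},\qquad t_s=m^{-\frac1{2s+1+\alpha}}\quad(s>0).
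\]
Here $\sigma(t)$ is the noise level of an average over $[t,2t]$, and $h(t)$ is the usual optimal bandwidth at $t$. We shall use the identities
\begin{equation}\label{eq:scales}
\sigma(t_s)=t_s^s,\qquad h(t_\beta)=t_\beta,\qquad\sigma(t_1x^\zeta)=t_1/x\quad(x>0).
\end{equation}

\subsection{Associated kernels and risks}

\begin{definition}[Associated kernel, after {\cite[Definition 2.2]{BK}}]\label{def:ker}
An associated kernel is a family $(\kappa_{t,b})_{t\ge0,b>0}$ of probability densities on $\R_+$ with two properties. The map $t\mapsto\kappa_{t,b}(y)$ is continuous for each $y$ and $b$. A random variable with density $\kappa_{t,b}$ converges to $t$ in $L^2$ as $b\to0$.
\end{definition}

For an integer $M\ge1$, we define
\[
R_p(m,M)=\inf_{\kappa,\mathcal B,\hat b}\ \sup_{k\in\Hc}\E\|\hat k_{\hat b}-k\|_p^p,\qquad
R^0(m,M)=\inf_{\kappa,\mathcal B,\hat b}\ \sup_{k\in\Hc}\E\big(\hat k_{\hat b}(0)-k(0)\big)^2.
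\]
The infima run over associated kernels, deterministic sets $\mathcal B$ of at most $M$ bandwidths, and measurable functions $\hat b$ of the data with values in $\mathcal B$. The case $M=1$ is that of a deterministic bandwidth. It includes bandwidths which vary with $t$ in a deterministic way, since these can be absorbed into the kernel.

The lower bounds use only one property of \eqref{eq:est}.

\begin{definition}[Monotone estimator]
Let $T(t;e,D)\in[0,+\infty]$ be a measurable function of the time $t$, the entry times $e$ and a finite set $D\subset(0,\infty)$. It is monotone if $D\subset D'$ implies $T(t;e,D)\le T(t;e,D')$. The corresponding estimator is obtained by taking for $D$ the set of finite event times.
\end{definition}

The estimator \eqref{eq:est} is monotone for every nonnegative kernel, because it corresponds to
\[
T(t;e,D)=\sum_{\tau\in D}\frac{\kappa_{t,b}(\tau)}{\max\{1,\ n(\tau)-\#(D\cap(0,\tau))\}}.
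\]
The occurrence/exposure estimator $\int\kappa_{t,b}\dd N/\int\kappa_{t,b}\max(Y,0)$, with $0/0=0$, is monotone as well.

We end this section with a lemma on local averages, which is proved in the Appendix.

\begin{lemma}\label{lem:avg}
There is $c_0\in(0,1)$ such that, for $m$ large and $k\in\Hc$, some event $\Omega$ with $\P(\Omega^c)\le e^{-m^c}$ has the following properties. Let $t\in[t_{1/2},1]$, and let $\varphi\le2/w$ be a probability density supported in $[s,s+w]\subset[t/2,2t]$. Suppose that $v=(mt^\alpha w)^{-1}\le1$, and put $\xi=\int\varphi\dd\hat H-\int\varphi k$.
\begin{enumerate}
\item[(i)] For each $q\ge1$, $\E|\xi|^q\le Cv^{q/2}$.
\item[(ii)] Suppose that $k\ge1/(2L)$ on $[s,s+w]$. On the event $\{\P(\Omega^c\mid\F_s)\le c_0\}$, both $\P(\xi\ge c_0\sqrt v\mid\F_s)$ and $\P(\xi\le-c_0\sqrt v\mid\F_s)$ are at least $c_0$.
\end{enumerate}
\end{lemma}

\section{Convergence rates}\label{sec:res}

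\subsection{Exact order of the risks}\label{sec:statements}

The benchmark for the integrated risk is
\[
\psi_m=\int_{t_\beta}^1h(t)^{\beta p}\dd t\asymp
\begin{cases}
m^{-\beta p/(2\beta+1)}&\text{if }\alpha\beta p<2\beta+1,\\
m^{-\beta p/(2\beta+1)}\log m&\text{if }\alpha\beta p=2\beta+1,\\
m^{-(\beta p+1)/(2\beta+1+\alpha)}&\text{if }\alpha\beta p>2\beta+1.
\end{cases}
\]

\begin{thm}[Best rates with $M$ bandwidths]\label{thm:main}
Assume \eqref{eq:entry}. Let $1<\beta\le2$, $L\ge4$, $1\le p<\infty$ and $p>\zeta$. For $m$ large, uniformly in $M\ge1$,
\begin{align}
R_p(m,M)&\asymp m^{-\frac{p+1}{3+\alpha}}M^{-(p-\zeta)}+\psi_m,\label{eq:global}\\
R^0(m,M)&\asymp m^{-\frac2{3+\alpha}}M^{-2}+m^{-\frac{2\beta}{2\beta+1+\alpha}}.\label{eq:local}
\end{align}
In each line, the last term is the minimax rate on $\Hc$ over all estimators.
\end{thm}

\begin{corollary}[MISE under delayed entry]
If $\alpha=1$, then
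\[
R_2(m,M)\asymp m^{-3/4}M^{-1}+m^{-2\beta/(2\beta+1)}.
\]
A deterministic bandwidth can reach the minimax rate if and only if $\beta\le3/2$. For $\beta=2$, this rate can be reached if and only if $M$ is at least of order $m^{1/20}$.
\end{corollary}

\begin{corollary}[No delayed entry]\label{cor:zero}
If $\alpha=0$ and $p>2$, then
\[
R_p(m,M)\asymp m^{-(p+1)/3}M^{2-p}+m^{-\beta p/(2\beta+1)}.
\]
A deterministic bandwidth can reach the minimax rate if and only if $p\le(2\beta+1)/(\beta-1)$. For $\beta=2$, the mean square error $m^{-4/5}$ can be reached at the origin if and only if $M$ is at least of order $m^{1/15}$.
\end{corollary}

\begin{remark}
The local procedure implemented in \cite[Section 5]{BK} uses $O(\log m)$ bandwidths. By \eqref{eq:local}, its worst-case mean square error at $0$ is at least $cm^{-2/3}/\log^2m$, and no change of kernel or penalty can improve on this. There is no conflict with Theorems 3.1 and 4.1 of \cite{BK}, because their hypotheses cannot hold at $t=0$ when $\beta>1$. Indeed, they require $\kappa_{0,b}$ to be bounded by $Cb^{-\gamma}$ and to have mean $O(b^{\gamma\beta})$, whereas that bound forces a mean of at least $b^\gamma/(2C)$. In particular, the verification of these hypotheses for the Gamma kernel must be restricted to $t>0$.
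\end{remark}

The lower bounds follow from the next two propositions. The first one is the main step. It holds even if the choice among the $M$ estimators is made with knowledge of both the sample and $k$.

\begin{prop}[Monotone estimators]\label{prop:mono}
Let $p\ge1$ and $p>\zeta$. There are $c,C_1>0$ such that, if $C_1t_1M^\zeta\le1$, then for any monotone estimators $T_1,\dots,T_M$ there is $k\in\Hc$, affine on $[0,2]$, with
\[
\P\Big(\min_j\|T_j-k\|_p^p\ge c\,t_1^{p+1}M^{\zeta-p}\Big)\ge\frac12.
\]
There is also such a $k$ with $\P(\min_j|T_j(0)-k(0)|\ge ct_1/M)\ge1/2$.
\end{prop}

\begin{prop}[Arbitrary estimators]\label{prop:minimax}
Let $p\ge1$. For $m$ large, every estimator $T$ satisfies
\[
\sup_{k\in\Hc}\E\|T-k\|_p^p\ge c\psi_m,\qquad\sup_{k\in\Hc}\E(T(0)-k(0))^2\ge ct_\beta^{2\beta}.
\]
\end{prop}

The proof of Proposition \ref{prop:minimax} is standard and is given in the Appendix.

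\subsection{Proofs of the lower bounds of Section \ref{sec:statements}}

\subsubsection{Proof of Proposition \ref{prop:mono}}

Let $J\ge1$ be an integer with $t_12^{\zeta J}\le1$, to be chosen in Step 4. No constant below depends on $J$.

\paragraph{Step 1: a chain of hazard rates.}
Put $\eta=\min\{\zeta,(p-\zeta)/(p+2)\}\in(0,1)$ and $\delta=(1-2^{-\eta})t_12^{-J}/12$. For $0\le i<J$, define
\[
r_i=t_12^{\zeta(J-i)-\eta\min(i,J-i)},\qquad g_i=\delta2^{(1-\eta)i},\qquad\ell_i=g_i+\sum_{j<i}\ell_j.
\]
Since $\eta\le\zeta$, we have $1\ge r_0\ge r_1\ge\dots\ge r_{J-1}\ge t_1$. By induction,
\begin{equation}\label{eq:ell}
\sum_{j\le i}\ell_j=\sum_{j\le i}2^{i-j}g_j\le\frac{2^i\delta}{1-2^{-\eta}}=\frac{t_12^{i-J}}{12}.
\end{equation}
In particular $\sum_i\ell_i\le\sum_i\ell_i/r_i\le1/24$. For $\omega\in\{0,1\}^J$, set
\[
q_\omega(t)=\frac14+\sum_i\omega_i\ell_i\Big(1-\frac t{r_i}\Big),\qquad
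\bar q_\omega(t)=\frac14-\sum_i\omega_i\ell_i\Big(\frac t{r_i}-1\Big)_+.
\]
On $[0,3]$, we have $1/8\le\bar q_\omega\le q_\omega\le1/3$. Fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$, with $|\chi'|\le3$ and $|\chi''|\le6$. The hazard rates $k_\omega=\chi q_\omega$ satisfy $k_\omega(0)\ge1/4$, $|k_\omega'|\le2$ and $|k_\omega''|\le3$, so they belong to $\Hc$.

Write $\omega<\omega'$ if $\omega_i=0$ and $\omega_i'=1$ at the largest index $i$ where the two words differ. This is a total order. Fix such a pair, with its index $i$. By construction, $\sum_{j<i}\ell_j/r_j\le\ell_i/r_i$. This has two consequences. First,
\begin{equation}\label{eq:Delta}
\Delta=\bar q_\omega-\bar q_{\omega'}\quad\text{vanishes on $[0,r_i]$ and is nondecreasing.}
\end{equation}
Second, $q_{\omega'}(t)-q_\omega(t)\ge g_i-2\ell_it/r_i$. This is at least $g_i/2$ on $[0,g_ir_i/(4\ell_i)]\subset[0,1]$. Using $r_i\ge r_02^{-(\zeta+\eta)i}$ and \eqref{eq:ell}, we obtain
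\begin{equation}\label{eq:sep}
\|(k_{\omega'}-k_\omega)_+\|_p^p\ge c\,\frac{g_i^{p+1}r_i}{\ell_i}\ge c\,\delta^pr_0\,2^{i(p-\zeta-(p+2)\eta)}\ge c\,\delta^pr_0=:(2\varepsilon)^p.
\end{equation}
Moreover $k_{\omega'}(0)-k_\omega(0)\ge g_i\ge\delta$.

\paragraph{Step 2: a decreasing chain of Poisson processes.}
Given the entry times, define
\[
\bar y_\omega(t)=\sum_{j:\,e_j<t}\exp\Big(-\int_{e_j}^t\chi\bar q_\omega\Big),\qquad\lambda_\omega=\chi\bar q_\omega\bar y_\omega.
\]
Let $\omega<\omega'$ and $t\le3$. By \eqref{eq:Delta} and $\bar q_\omega\le1/3$,
\[
\log\frac{\bar q_\omega(t)}{\bar q_{\omega'}(t)}\ge3\Delta(t)\ge\int_{e_j}^t\chi\Delta\qquad\text{whenever }e_j<t.
\]
Comparing the sums term by term gives $\lambda_\omega\ge\lambda_{\omega'}$.

Take a Poisson process of unit intensity on $\R_+^2$, independent of the entry times. Let $D_\omega$ be the set of abscissas of its points below the graph of $\lambda_\omega$, and let $Q_\omega$ be the law of $(e,D_\omega)$. For $\omega<\omega'$ we have $D_\omega\supset D_{\omega'}$. Every monotone $T$ therefore satisfies, pointwise,
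\[
(k_{\omega'}-k_\omega)_+\le|T(\cdot\,;e,D_\omega)-k_\omega|+|T(\cdot\,;e,D_{\omega'})-k_{\omega'}|.
\]
By \eqref{eq:sep}, for each outcome and each $j$, there is at most one $\omega$ with $\|T_j(\cdot\,;e,D_\omega)-k_\omega\|_p<\varepsilon$. Consequently, the events $S_\omega=\{\min_j\|T_j-k_\omega\|_p<\varepsilon\}$ satisfy
\begin{equation}\label{eq:count}
\sum_\omega Q_\omega(S_\omega)\le M.
\end{equation}

\paragraph{Step 3: comparison with the true model.}
Let $P_\omega$ be the law of the entry times and of the set of finite event times under $k_\omega$. We show that the Kullback--Leibler divergence satisfies $\mathrm{KL}(P_\omega,Q_\omega)\le C_2$ for a constant $C_2$. We drop the index $\omega$.

The entry times have the same law under $P$ and $Q$. Given them, the intensity is $\mu=\chi qY$ under $P$ and $\lambda=\chi\bar q\bar y$ under $Q$. Since $Y\le n$ and $\bar y\ge e^{-1}n$, we have $\mu\le C\lambda$. The likelihood formula for counting processes \cite[Section II.7]{ABGK} gives, with the convention $0/0=0$,
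\[
\mathrm{KL}(P,Q)=\E_P\int_0^3\Big(\mu\log\frac\mu\lambda-\mu+\lambda\Big)\le\E_P\int_0^3\frac{(\mu-\lambda)^2}\lambda.
\]
Put $y(t)=\E_P[Y(t)\mid e]$ and $d(t)=q(t)-\bar q(t)=\sum_i\omega_i\ell_i(1-t/r_i)_+$. Then
\[
\frac{(\mu-\lambda)^2}\lambda\le C\Big(nd^2+\frac{(Y-y)^2}n+\frac{(y-\bar y)^2}n\Big).
\]
Given $e$, the variable $Y(t)$ is a sum of $n(t)$ independent indicators. So the middle term has mean at most $1$. For the last term, the Cauchy--Schwarz inequality and the monotonicity of $n$ give
\[
|y(t)-\bar y(t)|\le\sum_{j:\,e_j<t}\int_{e_j}^td=\int_0^tnd\le\Big(3n(t)\int_0^3nd^2\Big)^{1/2}.
\]
Thus $\mathrm{KL}(P,Q)\le C+C\,\E\int_0^3nd^2$. By Minkowski's inequality, \eqref{eq:entry}, \eqref{eq:scales} and \eqref{eq:ell},
\[
\Big(\E\int_0^3nd^2\Big)^{1/2}\le\sqrt A\sum_i\frac{\ell_i}{\sigma(r_i)}\le C\sum_{i=0}^{J-1}2^{-\eta\min(i,J-i)/\zeta}\le C.
\]
This proves the claim.

\paragraph{Step 4: conclusion.}
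Put $C_3=4e^{2C_2}$ and choose $J$ such that $C_3M\le2^J<2C_3M$. The condition $t_12^{\zeta J}\le1$ holds if $C_1=(2C_3)^\zeta$. By \eqref{eq:count}, some $\omega$ has $Q_\omega(S_\omega)\le1/C_3$. For any event $S$, the data processing inequality gives
\[
P(S)\log\frac1{Q(S)}\le\mathrm{KL}(P,Q)+\log2,
\]
as in the proof of Fano's lemma. Hence $P_\omega(S_\omega)\le1/2$. Since $\varepsilon^p\asymp\delta^pr_0\asymp t_1^{p+1}M^{\zeta-p}$, this is the first assertion.

For the second, take $S_\omega=\{\min_j|T_j(0)-k_\omega(0)|<\delta/2\}$. These events also satisfy \eqref{eq:count}, and $\delta\asymp t_1/M$. \qed

\subsubsection{Proof of the lower bounds in Theorem \ref{thm:main}}

Put $H=t_1M^\zeta$. By \eqref{eq:scales}, the first terms in \eqref{eq:global} and \eqref{eq:local} equal $H\sigma(H)^p$ and $\sigma(H)^2$. Both are decreasing functions of $H$, because $p>\zeta$.

If $C_1H\le1$, apply Proposition \ref{prop:mono} to the estimators $\hat k_b$, $b\in\mathcal B$, and combine it with Proposition \ref{prop:minimax}. Otherwise, the first terms are at most $Cm^{-p/2}\le C\psi_m$ and $Cm^{-1}\le Ct_\beta^{2\beta}$, so Proposition \ref{prop:minimax} suffices. \qed

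\begin{remark}
The hazard rates $k_\omega$ allow infinite event times, but the theorem remains true if these are excluded. Add $(1-\chi(t-z))/4$ to $k_\omega(t)$, with $z\ge2$. The hazard rate stays in $\Hc$, all event times become finite, and the events before time $z+2$ are unchanged. Each $\hat k_b(t)$ increases by a variable of mean at most $\int_z^\infty\kappa_{t,b}$, which tends to $0$ as $z\to\infty$. Fatou's lemma, along an almost everywhere convergent subsequence, then transfers the lower bounds on the risks.
\end{remark}

\section{A bandwidth choice attaining the bounds}\label{sec:up}

\subsection{Presentation}

Away from the origin, we use a symmetric kernel whose width shrinks near the boundary, a device which appears in \cite{DS}. On an initial interval $[0,H]$, we interpolate linearly towards an estimate of $k(0)$. Only this last estimate depends on $b$. It is selected by minimum distance to a pilot estimator, in the spirit of \cite{DL}.

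Let $M_*=t_1/t_\beta^\beta$. We have $1\le M_*\le1/t_1$, and $M\le M_*$ is equivalent to $t_1M^\zeta\le t_\beta$. At $M=\lfloor M_*\rfloor$, the first terms of \eqref{eq:global} and \eqref{eq:local} have orders $t_\beta^{\beta p+1}\le C\psi_m$ and $t_\beta^{2\beta}$. The risks are nonincreasing in $M$, so we may assume
\[
M\le M_*,\qquad t_1\le H=t_1M^\zeta\le t_\beta,\qquad H^\beta\le\sigma(H)=t_1/M.
\]
Throughout the section, $m$ is large and all bounds are uniform in $k\in\Hc$.

Let $K(x)=2(1-2|x|)_+$. For $t\ge t_1$, define
\[
w(t)=\min(t,h(t)),\qquad K_t(y)=\frac1{w(t)}K\Big(\frac{y-t}{w(t)}\Big),\qquad V(t)=\int K_t\dd\hat H.
\]
By symmetry, $|\int K_tk-k(t)|\le Lw(t)^\beta$. Lemma \ref{lem:avg}(i) therefore gives, for each $q\ge1$,
\begin{equation}\label{eq:V}
\E|V(t)-k(t)|^q\le
\begin{cases}C\sigma(t)^q&\text{if }t_1\le t\le2t_\beta,\\ Ch(t)^{\beta q}&\text{if }t_\beta\le t\le1.\end{cases}
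\end{equation}

\subsection{Pointwise selection at the origin}

If $k$ is strictly decreasing, every average of $k$ is smaller than $k(0)$. We therefore rely on random fluctuations. Among a few short windows, one is likely to overestimate $k(0)$ and another to underestimate it. A well chosen mixture of the two is then accurate.

\begin{lemma}\label{lem:lib}
There is a deterministic set $\Phi$ of at most $M$ probability densities on $[t_1,2t_1]$ such that, for each $q\ge1$,
\[
\E\min_{\varphi\in\Phi}\Big|\int\varphi\dd\hat H-k(0)\Big|^q\le C(t_1/M)^q.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Put $i_0=\lceil4L/c_0\rceil$ and $s_i=t_1(2-1/(i_0+i))$ for $i\ge1$. Let $\varphi_i$ be the uniform density on $(s_i,s_{i+1}]$, and let $U_i=\int\varphi_i\dd\hat H$. Set $j_*=\lfloor(M/8)^{1/3}\rfloor$ and $a_j=\lfloor M/(8j^3)\rfloor$. The set $\Phi$ consists of $\varphi_1$ and of the mixtures
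\[
x\varphi_i+(1-x)\varphi_{i'},\qquad j=\max(i,i')\le j_*,\qquad x\in\{1/a_j,2/a_j,\dots,1\}.
\]
There are at most $\sum_j2ja_j<M/2$ mixtures, so $\mathrm{Card}(\Phi)\le M$.

\textbf{Step 2.} For $i\le\max(1,j_*)$, Lemma \ref{lem:avg} applies to $\varphi_i$ with $t=t_1$ and
\[
v_i=t_1^2(i_0+i)(i_0+i+1).
\]
Indeed $v_i\le1$ for $m$ large, since $j_*\le t_1^{-1/3}$. On $[t_1,2t_1]$, we have $|k-k(0)|\le4Lt_1\le c_0\sqrt{v_i}$ and $k\ge1/(2L)$. Part (i) of the lemma gives
\begin{equation}\label{eq:U}
\big(\E|U_i-k(0)|^{2q}\big)^{1/(2q)}\le Cit_1.
\end{equation}
Let $B_i=\{\P(\Omega^c\mid\F_{s_i})\le c_0\}$. By part (ii), on $B_i$ each of the events $U_i\ge k(0)$ and $U_i\le k(0)$ has conditional probability at least $c_0$ given $\F_{s_i}$. By Markov's inequality, $\P(B_i^c)\le\P(\Omega^c)/c_0$.

Let $\nu$ be the first $j$ such that $\min_{i\le j}U_i\le k(0)\le\max_{i\le j}U_i$. Since $U_i$ is $\F_{s_{i+1}}$-measurable, successive conditioning yields
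\begin{equation}\label{eq:nu}
\P(\nu>j)\le2(1-c_0)^j+Cje^{-m^c},\qquad0\le j\le j_*.
\end{equation}

\textbf{Step 3.} If $\nu=j\le j_*$, one of the mixtures has error at most $2\max_{i\le j}|U_i-k(0)|/a_j$, and $a_j\ge M/(16j^3)$. If $\nu>j_*$, we use $\varphi_1$. By \eqref{eq:U} and the Cauchy--Schwarz inequality, the expectation in the statement is at most
\[
C\sum_{j=1}^{j_*}\Big(\frac{j^5t_1}M\Big)^q\P(\nu\ge j)^{1/2}+Ct_1^q\,\P(\nu>j_*)^{1/2}.
\]
By \eqref{eq:nu} and $M\le m$, this is at most $C(t_1/M)^q$.
\end{proof}

The pilot estimator is the extrapolation $\tilde k=2V(H)-V(2H)$. Since $|2k(H)-k(2H)-k(0)|\le CH^\beta$, inequality \eqref{eq:V} gives $\E|\tilde k-k(0)|^q\le C\sigma(H)^q$. Let $\hat\varphi$ minimize $|\int\varphi\dd\hat H-\tilde k|$ over $\Phi$, with ties broken in a fixed order, and put $\hat U=\int\hat\varphi\dd\hat H$. Then
\[
|\hat U-k(0)|\le\min_{\varphi\in\Phi}\Big|\int\varphi\dd\hat H-k(0)\Big|+2|\tilde k-k(0)|.
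\]
By Lemma \ref{lem:lib},
\begin{equation}\label{eq:zero}
\E|\hat U-k(0)|^q\le C\sigma(H)^q.
\end{equation}

\subsection{Global selection}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
\textbf{Step 1.} We first define the kernel. To each $\varphi\in\Phi$, assign its own bandwidth $b\in[2t_\beta,3t_\beta]$, and let $\mathcal B$ be the set of these bandwidths. Put
\[
\kappa_{t,b}=\begin{cases}(1-t/H)\varphi+(t/H)K_H&\text{if }0\le t\le H,\\ K_t&\text{if }t\ge H.\end{cases}
\]
This is a probability density on $\R_+$, and it is continuous in $t$ at each $y$. It is supported in $[t-b,t+b]$, because $H\le t_\beta$ and $w(t)\le t_\beta$.

There are countably many triples $(m,M,\varphi)$, so all the assigned bandwidths can be taken distinct. For every other $b>0$, put $\kappa_{t,b}(y)=b^{-1}K((y-t)/b-1/2)$. We obtain a single associated kernel, which serves for all $m$ and $M$.

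\textbf{Step 2.} Let $\hat b$ be the bandwidth assigned to $\hat\varphi$. Then $\hat k_{\hat b}(0)=\hat U$, and \eqref{eq:zero} proves the upper bound in \eqref{eq:local}.

On $[0,H]$, the function $k$ differs from its linear interpolant by at most $CH^\beta$. So for $t\le H$,
\[
|\hat k_{\hat b}(t)-k(t)|\le|\hat U-k(0)|+|V(H)-k(H)|+CH^\beta.
\]
For $t\ge H$, we have $\hat k_{\hat b}(t)=V(t)$. By \eqref{eq:V} and \eqref{eq:zero},
\[
\E\|\hat k_{\hat b}-k\|_p^p\le CH\sigma(H)^p+C\int_H^{t_\beta}\sigma(t)^p\dd t+C\psi_m.
\]
Since $\sigma(t)^p$ is proportional to $t^{-p/\zeta}$ and $p>\zeta$, the integral is at most $CH\sigma(H)^p$. This proves \eqref{eq:global}. Taking $M=\lfloor M_*\rfloor$ and using Proposition \ref{prop:minimax} identifies the two minimax rates.
\end{proof}

\section{Hazard rate estimation with the Gamma kernel}\label{sec:gamma}

Theorem \ref{thm:main} leaves room for a kernel to be minimax with polynomially many bandwidths, as allowed in \cite{BK}. We now show that the Gamma kernel does not take advantage of this. For $t\ge2b$, this kernel is the Gamma density with shape $t/b$ and scale $b$ \cite[Definition 2.3]{BK}. Its definition for $t<2b$ plays no role here. The bandwidth sets of \cite{BK} satisfy $b=O(\log^{-2}m)$, so they are covered by the next result.

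\begin{prop}\label{prop:gamma}
Assume \eqref{eq:entry} with $\alpha=1$, and let $k(t)=(1+e^{-t})/4$, which belongs to $\Hc$. For $m$ large, with probability at least $c$, the Gamma kernel estimator satisfies
\[
\|\hat k_b-k\|_2^2\ge cm^{-2/3}\qquad\text{simultaneously for all }0<b\le(\log m)^{-3/2}.
\]
\end{prop}

\begin{proof}
\textbf{Step 1.} Let $Z_t$ have the Gamma law with shape $t/b$ and scale $b$, and let $f_t$ be its density. We write $\E_Z$ for the expectation with the data held fixed. For $t,b\le1$,
\begin{equation}\label{eq:gbias}
\E_Zk(Z_t)-k(t)=\tfrac14\big((1+b)^{-t/b}-e^{-t}\big)\asymp tb.
\end{equation}
Put $W(y)=\hat H(y)-\int_0^yk$. For $t\ge2b$ we have $f_t'=(f_{t-b}-f_t)/b$. An integration by parts gives $\int f_t\dd W=(\E_ZW(Z_t)-\E_ZW(Z_{t-b}))/b$. Hence, for $s\ge2b$,
\begin{equation}\label{eq:tele}
\int_s^{2s}\big(\hat k_b(t)-\E_Zk(Z_t)\big)\dd t=W_b(2s)-W_b(s),\qquad W_b(x)=\frac1b\int_{x-b}^x\E_ZW(Z_t)\dd t.
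\end{equation}

\textbf{Step 2.} We compare $W_b$ with $W$, uniformly in $b$. Consider the martingale
\[
X(y)=\int_0^{\min(y,2)}\frac{\one_{Y>0}}Y(\mathrm dN-kY\dd u).
\]
For $u\le2$, the variable $Y(u)$ is binomial with mean at least $cmu$. Therefore $\P(Y(u)=0)\le e^{-cmu}$, and $\E[\one_{Y(u)>0}/Y(u)]\le2\E[1/(Y(u)+1)]\le C/(mu)$. It follows that $\E(X(y)-X(x))^2\le Cm^{-1}\log(y/x)$ for $0<x<y$. Define
\[
\Xi_x=\sup_{y>0,\ y\ne x}\frac{|X(y)-X(x)|}{|\log(y/x)|^{1/4}+|\log(y/x)|}.
\]
Doob's inequality on each interval $|\log(y/x)|\le2^{j+1}$ gives
\[
\E\Xi_x\le Cm^{-1/2}\sum_{j\in\mathbb Z}\frac{2^{j/2}}{2^{j/4}+2^j}\le Cm^{-1/2}.
\]
Next, $|W(y)-X(y)|\le\int_0^2\one_{Y=0}+(m+y)\one_{y>2}$. For $t\le1$ and $b\le(\log m)^{-3/2}$, Chernoff's bound gives $\E_Z(m+Z_t)\one_{Z_t>2}\le Cme^{-c/b}\le1/m$.

The logarithm of a Gamma variable with shape $a\ge1$ and scale $1$ has mean $\log a+O(1/a)$ and variance $O(1/a)$. So $\E_Z\log^2(Z_t/x)\le Cb/x$ when $x\ge2b$ and $t\in[x-b,x]$. Altogether, for $2b\le x\le1$,
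\begin{equation}\label{eq:unif}
|W_b(x)-W(x)|\le C(b/x)^{1/8}\Xi_x+\rho,\qquad\rho=2\int_0^2\one_{Y=0}+\frac1m.
\end{equation}
Here $\E\rho\le C/m$, and neither $\Xi_x$ nor $\rho$ depends on $b$.

\textbf{Step 3.} Consider the bandwidths $b\le m^{-1/3}$. Take $s=\Lambda m^{-1/3}$, where $\Lambda\ge2$ is a constant. Lemma \ref{lem:avg}(ii), applied to the uniform density on $(s,2s]$, shows that $|W(2s)-W(s)|\ge c_0m^{-1/2}$ with probability at least $c_0/2$ for $m$ large. By \eqref{eq:gbias}, \eqref{eq:tele} and \eqref{eq:unif},
\[
\Big|\int_s^{2s}(\hat k_b-k)\Big|\ge|W(2s)-W(s)|-C\Lambda^{-1/8}(\Xi_s+\Xi_{2s})-2\rho-C\Lambda^2/m.
\]
Fix $\Lambda$ large enough. By Markov's inequality, for $m$ large the right-hand side is at least $c_0m^{-1/2}/2$ with probability at least $c_0/4$. On this event, the Cauchy--Schwarz inequality gives $\|\hat k_b-k\|_2^2\ge c/(ms)\ge cm^{-2/3}$ for all $b\le m^{-1/3}$.

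For the bandwidths $b>m^{-1/3}$, take $s=1/2$ instead. The same three formulas give
\[
\int_{1/2}^1(\hat k_b-k)\ge cm^{-1/3}-|W(1)-W(1/2)|-C(\Xi_{1/2}+\Xi_1)-2\rho.
\]
The subtracted terms do not depend on $b$, and have mean $O(m^{-1/2})$ by Step 2 and Lemma \ref{lem:avg}(i). With probability tending to one, $\|\hat k_b-k\|_2^2\ge cm^{-2/3}$ for all these bandwidths as well.
\end{proof}

\section{Concluding remarks}

When the risk set grows linearly from zero and $\beta=2$, three different rates appear for the MISE. The Gamma kernel cannot beat $m^{-2/3}$ in the range of bandwidths of Proposition \ref{prop:gamma}. The best associated kernel with a deterministic bandwidth reaches $m^{-3/4}$. The minimax rate is $m^{-4/5}$. None of this prevents an extension of \cite{BK} to models where the proportion at risk stays bounded away from zero.

The kernel of Section \ref{sec:up} serves to show that the lower bounds are sharp. It depends on $\alpha$, $A$, $\beta$ and $L$, and its shape changes irregularly with $b$. In practice, our results are rather an argument for allowing negative weights near the origin, as local linear hazard estimators do \cite{NT}. Indeed, if $H=t_\beta$ and $\hat U$ is replaced by the pilot $\tilde k$, the same proof gives the minimax rates with no selection at all. We have not studied adaptation to $\alpha$ and $\beta$, nor determined the exact rate of the Gamma kernel.

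\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:avg}}

Let $t_{1/2}/4\le x\le1$. On $[x,2x]$, the process $Y$ lies between $\#\{i:e_i<x,\ \tau_i>2\}$ and $n(2x)$. Both are binomial, with means of order $mx^\alpha\ge cm^{2/(2+\alpha)}$. By Chernoff's bound and a union bound over dyadic $x$, there are constants $c_4,C_4$ such that
\[
\Omega=\{c_4mu^\alpha\le Y(u)\le C_4mu^\alpha\ \text{ for all }u\in[t_{1/2}/2,2]\}
\]
satisfies $\P(\Omega^c)\le e^{-m^c}$ for $m$ large. Define
\[
f(u)=\frac{\varphi(u)}{Y(u)}\one_{\{c_4mu^\alpha\le Y(u)\le C_4mu^\alpha\}},\qquad\xi^*=\int_s^{s+w}f\,(\mathrm dN-kY\dd u).
\]
The process $f$ is predictable, $\xi^*$ is centred given $\F_s$, and $\xi^*=\xi$ on $\Omega$.

We use Bernstein's inequality for martingales \cite[Appendix B]{SW}. If a martingale starts from $0$, has jumps bounded by $B$ and has predictable variation at most $B'$, then its absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2B'+2Bx))$. Here $|f|\le Cv$ and $\int f^2kY\le Cv$. Since $v\le1$, we obtain
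\[
\E[|\xi^*|^q\mid\F_s]\le Cv^{q/2}.
\]
In all cases $|\xi|\le2m/w+L\le Cm^2$, and $v\ge1/(2m)$. So the contribution of $\Omega^c$ is negligible, which proves (i).

For (ii), we use $\int\varphi^2\ge1/w$ to get
\[
\E[(\xi^*)^2\mid\F_s]=\E\Big[\int f^2kY\Bigm|\F_s\Big]\ge cv\,\P(\Omega\mid\F_s).
\]
Work conditionally on $\F_s$, on the event $\P(\Omega^c\mid\F_s)\le1/2$. By H\"older's inequality,
\[
\E|\xi^*|\ge\frac{(\E(\xi^*)^2)^{3/2}}{(\E(\xi^*)^4)^{1/2}}\ge c\sqrt v.
\]
The positive and negative parts of $\xi^*$ each have mean $\E|\xi^*|/2$ and second moment at most $Cv$. By the Paley--Zygmund inequality, there is $c_5\in(0,1)$ such that each exceeds $c_5\sqrt v$ with probability at least $c_5$. Assertion (ii) follows with $c_0=c_5/2$. \qed

\subsection{Proof of Proposition \ref{prop:minimax}}

Let $k_1,k_2\ge1/4$ be two hazard rates which agree outside $[0,1]$. By the likelihood formula and \eqref{eq:entry}, the divergence between the laws of the complete data is at most
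\begin{equation}\label{eq:KL}
\E_{k_1}\int_0^1\frac{(k_1-k_2)^2}{k_2}Y\le Cm\int_0^1t^\alpha(k_1-k_2)^2\dd t.
\end{equation}
For each dyadic $x\in[t_\beta,1/2]$, divide $[x,2x]$ into $\lceil x/h(x)\rceil$ equal intervals. Since $h(x)\le x$, their lengths have order $h(x)$. Fix a nonzero smooth function $\phi\ge0$ supported in $(0,1)$. On each of these intervals $I$, with left endpoint $x_I$, place the bump $a|I|^\beta\phi((t-x_I)/|I|)$.

For a small constant $a>0$, the sum of $1/4$ and of any subfamily of the bumps belongs to $\Hc$. By \eqref{eq:KL}, adding or removing one bump gives a divergence of at most $Ca^2$. The loss is additive over the intervals, so Assouad's argument \cite[Chapter 2]{Tsy} bounds the risk from below by
\[
c\sum_I|I|^{\beta p+1}\ge c\int_{2t_\beta}^1h(t)^{\beta p}\dd t\ge c\psi_m.
\]
At the origin, compare the hazard rates $1/4$ and $1/4+at_\beta^\beta\chi(t/t_\beta)$. Both belong to $\Hc$ for small $a$. Their divergence is at most $Ca^2mt_\beta^{2\beta+1+\alpha}=Ca^2$. The two-point method \cite[Chapter 2]{Tsy} gives the lower bound $ct_\beta^{2\beta}$. \qed

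\end{document}
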